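# Multivariate Functional Principal Component Analysis for Gaussian Data with Informative, Non-Anticipating Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a baseline image is analysed together with a sparsely observed trajectory, informative dropout biases the multivariate functional principal components. The usual remedy is a model for the dropout hazard. This paper shows that no such model is needed under the following conditions: image and trajectory are jointly Gaussian, dropout does not anticipate the future, some subjects complete the study, and the random visit times and measurement errors are independent of everything else. Dropout may depend in any way on the image and on the entire unobserved past of the trajectory. Two scheduled noisy visits per subject, together with the dropout time, then identify the mean and the covariance operator. An explicit estimator is consistent with no smoothness assumption beyond continuity.

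The cost of leaving dropout unspecified is determined for trajectories that follow a linear stochastic differential equation of order $\beta$ with smooth coefficients, under non-degeneracy conditions and with an initial period free of dropout. For $N$ subjects and $m$ scheduled visits, the minimax rate is
$$N^{-1/2}+(Nm)^{-1/(4\beta)}$$
up to a factor $N^{o(1)}$. This rate applies to the leading eigenvalue and, given an eigengap, to both elements of the leading eigenfunction, although the images are fully observed. Smoother trajectories thus make the problem harder.

## 1 Introduction

Cohort studies often collect several kinds of functional data on each participant. Multivariate functional principal component analysis (MFPCA) describes their joint variation, and Happ and Greven (2018) made it available for elements on domains of different dimension. Their application combines a baseline brain scan with a cognitive score that is measured a few times during follow-up. They point out that patients with poor scores may leave the study early, that this could distort the leading component, and that their method does not address it.

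A small example shows the size of the effect. Let the trajectory be $U(t)=\xi t$ on $[0,1]$, with $\xi$ standard normal, and let a subject leave when $U$ reaches $1$. Then 84% of the subjects complete the study, but the variance of $U(1)$ among them is only 63% of the population variance. A larger sample does not reduce this bias. Moreover, dropout is not missing at random, because it is driven by $U$ itself, of which only a few noisy values are recorded.

Most theory for discretely observed functional data assumes that observation is unrelated to the curves (Yao et al., 2005; Hall et al., 2006; Zhou et al., 2022; Yan and Yao, 2026). Joint models allow informative dropout by specifying how it depends on the latent trajectory (Wu and Carroll, 1988; Tsiatis and Davidian, 2004). They have been combined with univariate and multivariate FPCA by Yao (2007) and Volkmann et al. (2023). Sang et al. (2022) treat observation times that depend on recorded information, and Liebl and Rameseder (2019) treat particular forms of systematic missingness for densely observed fragments.

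The closest work is of two kinds. Anderson (1957) estimates a normal distribution from monotonically incomplete data by successive regressions. The linear increments method uses a martingale assumption in place of a dropout model (Diggle et al., 2007; Aalen and Gunnes, 2010), and Seaman et al. (2016) study it under measurement error. These methods work with a fixed finite set of measurement occasions. Here, the history that drives dropout is an infinite-dimensional object that is not observed for any subject.

This paper has two main results. The first is that, for Gaussian data and independent random visits, non-anticipating dropout can be undone without modelling it, provided that some subjects complete the study. The population covariance is determined by the second moments of the subjects at risk, and pairs of visits reveal these moments. The resulting estimator corrects the matrix of score covariances on which the algorithm of Happ and Greven is based.

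The second result is the minimax exponent for a class of trajectories that contains Matérn processes of smoothness $\beta-1/2$. With two visits, the rate is $N^{-1/4}$ for Brownian-type paths and $N^{-1/8}$ for once differentiable paths, up to $N^{o(1)}$. By comparison, eigenvalues of smooth processes can be estimated at rate $N^{-1/2}$ from sparse data when there is no dropout (Hall et al., 2006). With unspecified dropout, that exponent requires about $N^{2\beta-1}$ visits per subject.

Section 2 introduces the model and the identification theorem. Section 3 gives the estimator and the asymptotic results. Section 4 discusses limitations. All proofs follow the references.

## 2 Theoretical Foundations

### 2.1 Data Structure and Notation

Let $X=(X^{(1)},X^{(2)})=(U,Z)$, where $U$ is a trajectory on $[0,1]$ and $Z$ is a baseline image on a compact set $\mathcal T_2\subset\mathbb R^d$. Then $X$ takes values in $\mathcal H=L^2[0,1]\times L^2(\mathcal T_2)$. Its mean $\mu$ and covariance operator $\Gamma$ are unknown. The eigenvalues of $\Gamma$ are $\nu_1\ge\nu_2\ge\dots$, with eigenfunctions $\psi_k=(\psi_k^{(1)},\psi_k^{(2)})$. Fixed weights for the elements amount to a rescaling and are omitted.

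Let $e_1,e_2,\dots$ be a known orthonormal system, finite or infinite, whose closed span contains $Z$. The Hilbert–Schmidt norm of an operator or matrix is $\|\cdot\|_{HS}$. The history at time $t$ is
$$\mathcal F_t=\sigma\big(Z,\ U(s):s\le t\big).$$

Each subject has a dropout time $D\in(0,1]$, where $D=1$ means completion, and $m$ scheduled visits $T_1,\dots,T_m$. The data for one subject are $Z$, $D$ and the pairs
$$(T_v,Y_v),\qquad Y_v=U(T_v)+\varepsilon_v,\qquad\text{for those } v \text{ with } T_v\le D.$$
There are $N$ independent subjects. The assumptions are as follows.

**(A1)** $X$ is Gaussian and $U$ has continuous paths.

**(A2)** $\pi:=P(D=1)>0$, and $P(D>t\mid X)=P(D>t\mid\mathcal F_t)$ for every $t$.

**(A3)** $m\ge2$. The $T_v$ are i.i.d. uniform on $[0,1]$, and the $\varepsilon_v$ are i.i.d. with mean zero and finite variance. The visit times, the errors and $(X,D)$ are mutually independent.

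The second part of (A2) says that dropout is *non-anticipating*. It allows any hazard that is a functional of the image and the latent past, such as the current value, the slope or the running maximum. It also allows dropout on reaching a threshold, so that some trajectories have no chance of being followed to the end. If $U$ is a polynomial with random coefficients, as in the random intercept and slope model, it holds for every dropout mechanism.

### 2.2 An Identification Theorem

**Proposition 1 (Identification).** *Under (A1)–(A3), the distribution of the data of one subject determines $\mu$ and $\Gamma$, and hence all eigenvalues and eigenspaces. If $m\ge3$, this remains true when $D$ is not recorded.*

The next result shows why the main assumptions are needed, and why convergence rates require more.

**Proposition 2 (Limits of identification).** *The operator $\Gamma$ is in general not identified after any one of the following changes to (A1)–(A3):*

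1. *There is only one visit.*
2. *Gaussianity is dropped, for any fixed $m$.*
3. *Non-anticipation is dropped.*

*Moreover, no estimator of $\nu_1$ is uniformly consistent under (A1)–(A3), even if $\pi=1/2$ and $\Gamma$ has rank one and bounded trace.*

## 3 Multivariate FPCA under Dropout

### 3.1 Relationship Between At-Risk and Population Moments

For an integer $n$, put $t_l=l/n$ and $\phi_l=\sqrt n\,\mathbf 1_{(t_{l-1},t_l]}$. Arrange the univariate scores in time order:
$$x=\big(1,\ \langle Z,e_1\rangle,\dots,\langle Z,e_n\rangle,\ \langle U,\phi_1\rangle,\dots,\langle U,\phi_n\rangle\big)^\top.$$
If there are fewer than $n$ functions $e_j$, all of them are used. Let $x_{[l]}$ consist of the constant, the image scores and the first $l$ trajectory scores. The *at-risk moment matrices* are
$$R_l=E\big(x_{[l]}x_{[l]}^\top\mid D\ge t_l\big),\qquad l=0,\dots,n.$$

For $\lambda>0$, let $R_l^\lambda$ be $R_l$ with $\lambda$ added to every diagonal entry except the first. For $l\ge1$, split off its last row and column and define
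$$R_l^\lambda=\begin{pmatrix}G_l&g_l\\ g_l^\top&\gamma_l\end{pmatrix},\qquad b_l=G_l^{-1}g_l,\qquad s_l=\gamma_l-g_l^\top b_l.$$
This is the regression of the newest score on the earlier ones among the subjects at risk. As in Anderson (1957), the regressions are combined by
$$S_0=R_0^\lambda,\qquad S_l=\begin{pmatrix}S_{l-1}&S_{l-1}b_l\\ b_l^\top S_{l-1}&b_l^\top S_{l-1}b_l+s_l\end{pmatrix}.\tag{1}$$

Let $\bar x$ be the first column of $S_n$ without its first entry, and let $\bar S$ be $S_n$ without its first row and column. Define $\mu_n$ and $\Gamma_n$ by their coordinates $\bar x$ and $\bar S-\lambda I-\bar x\bar x^\top$ in the orthonormal system $(0,e_j)$, $(\phi_l,0)$.

For finite $n$ these regressions are in general biased. Dropout depends on details that the scores miss, and also on the bin being predicted. The main step is to show that the biases do not accumulate.

**Proposition 3 (Reconstruction).** *Assume (A1) and (A2). If $n\to\infty$ and $0<\lambda\to0$, then*
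$$\|\mu_n-\mu\|+\|\Gamma_n-\Gamma\|_{HS}\to0.$$
*This remains true if the $R_l$ are replaced by symmetric matrices $R_l'$ with $\lambda^{-2}\sum_{l=0}^n\|R_l'-R_l\|_{HS}^2\to0$.*

### 3.2 Estimation of Multivariate FPCA

Proposition 3 leads to an estimator in four steps.

1. For each subject, replace a trajectory score $\langle U,f\rangle$ and a product $\langle U,f\rangle\langle U,g\rangle$ by
$$\frac1m\sum_v f(T_v)Y_v\qquad\text{and}\qquad\frac1{m(m-1)}\sum_{v\ne v'}f(T_v)g(T_{v'})Y_vY_{v'}.\tag{2}$$
These are unbiased given $(X,D)$. They involve only attended visits if $f$ and $g$ vanish after $D$.
2. Obtain $\hat R_l$ by averaging the resulting versions of $x_{[l]}x_{[l]}^\top$ over the subjects with $D\ge t_l$.
3. Apply recursion (1) to the $\hat R_l$ to obtain $\hat\mu$ and $\hat\Gamma$. Set both to zero if a step is undefined.
4. Diagonalize the coordinate matrix of $\hat\Gamma$ and set negative eigenvalues to zero. The two blocks of the $k$-th eigenvector are the coefficients of the two elements of $\hat\psi_k$.

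**Proposition 4 (Consistency).** *Assume (A1)–(A3). Let $N\to\infty$, $n\to\infty$, $\lambda\to0$ and $n^3/(\lambda^2N)\to0$. Then*
$$\|\hat\mu-\mu\|+\|\hat\Gamma-\Gamma\|_{HS}\to0\quad\text{in probability}.$$
*Every $\hat\nu_k$ is consistent, and $\hat\psi_k$ is consistent up to sign if $\nu_k$ is positive and simple.*

One admissible choice is $n=\lceil N^{1/6}\rceil$ and $\lambda=N^{-1/6}$. It works for every process and dropout mechanism that satisfies the assumptions.

### 3.3 Minimax Rates

By Proposition 2, a uniform rate needs a restriction on how the past predicts the future. Fix an integer $\beta\ge1$. Suppose that $U$ has $\beta-1$ continuous derivatives, and put
$$V=\partial^{\beta-1}U,\qquad \zeta=\big(\partial^iU(0)\big)_{0\le i<\beta}.$$
For coefficient functions $\theta=(a_0,a_1,a_2,a_3)$, define the drift
$$A_\theta(t)=a_0(t)+a_1(t)^\top\zeta+\langle a_2(t),Z\rangle+\int_0^ta_3(t,s)\,dV(s),$$
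where $a_2(t)=\sum_ja_{2j}(t)e_j$.

Fix constants $1\le L_0\le L_1\le\dots$ and $t_*,\pi_0\in(0,1/2]$. Let $\mathcal P_\beta$ be the set of models that satisfy (A1)–(A3) and the following conditions.

**(B1)** $dV(t)=A_\theta(t)\,dt+\sigma(t)\,dW(t)$, where $W$ is a Brownian motion independent of $(\zeta,Z)$.

**(B2)** For every $r\ge0$, the derivatives up to order $r$ of $a_0$, $a_1$, $a_3$, $\sigma^2$ and of all $j^ra_{2j}$ are bounded by $L_r$. Here $a_3$ is defined on the triangle $0\le s\le t\le1$. Also, $\sigma^2\ge1/L_0$.

**(B3)** $E|\zeta|^2+E\|Z\|^2+E\varepsilon_1^2\le L_0$, and for all $u\in\mathbb R^\beta$ and $f=\sum_jf_je_j$,
$$\operatorname{Var}\big(u^\top\zeta+\langle f,Z\rangle\big)\ge L_0^{-1}\Big(|u|^2+\sum_jj^{-L_0}f_j^2\Big).$$

**(B4)** $D\ge t_*$ and $P(D=1)\ge\pi_0$.

Every derivative $\partial^iU(t)$ with $i<\beta$ has the form $A_\theta(t)$. Thus (B1) includes linear stochastic differential equations of order $\beta$ with time-varying coefficients, among them Matérn processes of smoothness $\beta-1/2$. The kernel $a_3$ also allows non-Markovian memory. Condition (B3) keeps the baseline covariance from degenerating faster than polynomially. Apart from (A2) and (B4), the dependence of dropout on $X$ is unrestricted.

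Write
$$r_{N,m}=N^{-1/2}+(Nm)^{-1/(4\beta)}.$$

**Proposition 5 (Upper bound).** *For every $\epsilon>0$ there are an estimator $\tilde\Gamma$, which uses $\beta$ and the constants of the class, and a constant $C$ such that for all $N,m\ge2$,*
$$\sup_{\mathcal P_\beta}E\|\tilde\Gamma-\Gamma\|_{HS}\le CN^\epsilon r_{N,m}.$$
*The same bound holds for every eigenvalue. If $\nu_k$ is at distance at least $\omega>0$ from the rest of the spectrum, it holds for $\psi_k$, up to sign, with $C/\omega$ in place of $C$.*

**Proposition 6 (Lower bound).** *There is a sequence $L_r^*$, depending only on $\beta$, such that the following holds if $L_r\ge L_r^*$ for all $r$. For some $c>0$, all sufficiently large $N$ and all $m\ge2$, every estimator of $\nu_1$, of $\psi_1^{(1)}$ or of $\psi_1^{(2)}$ has expected error at least*
$$c\,r_{N,m}/\log N$$
*for some model in $\mathcal P_\beta$ with $\nu_1-\nu_2\ge1/2$. Errors of eigenfunction elements are measured in $L^2$ and up to sign. The bound holds even if the law of $X$ is known up to one real parameter.*

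Together, the two results give the minimax rate $r_{N,m}N^{o(1)}$, uniformly in $m$. Since $r_{N,m}\asymp N^{-1/2}$ exactly when $m\gtrsim N^{2\beta-1}$, this is where the transition to the dense regime occurs.

The exponent has a simple explanation. Suppose that the drift is raised by $\Delta$. A dropout rule that reacts to the last $h$ units of time can remove just enough rising paths to leave the law of the remaining subjects unchanged, as long as $\Delta$ is somewhat smaller than $\sqrt h$. The change is then visible only at visits within $h$ of a dropout, where it shifts $U$ by about $\Delta h^{\beta-1}$. The total information is of order $Nmh(\Delta h^{\beta-1})^2\approx Nm\Delta^{4\beta}$. For larger $\beta$, a change in the driving noise takes longer to show in the trajectory, so more of it can be hidden.

## 4 Discussion and Outlook

For Gaussian data with independent random visits, non-anticipating dropout does not prevent consistent MFPCA, and the dropout mechanism need not be modelled. It does slow estimation down, even for the element that is never missing. In the class $\mathcal P_\beta$, a procedure with a uniformly better exponent must use a further restriction, such as the hazard specification of a joint model.

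Assumption (A3) excludes a fixed common visit schedule and dropout that reacts to the measurement errors. The estimator of Section 3.2 is easy to compute, but only its consistency is shown. The estimator of Proposition 5 is a theoretical construction that requires $\beta$ to be known. Neither has been evaluated numerically here. Adaptation to $\beta$, the exact subpolynomial factors and the rates for coefficients of finite smoothness remain open.

## Proofs of Propositions

Positive constants $c$ and $C$ may change from line to line. For a random variable, $\|\cdot\|_q$ is the $L^q(P)$ norm.

**Proof of Prop. 1.** By (2), the distribution of the data determines all matrices $R_l$ for every $n$. By Prop. 3, proved below, these determine $\mu$ and $\Gamma$.

Suppose now that $D$ is not recorded and $m\ge3$. Consider ordered triples of attended visits at times $(s,s',t)$ with $s,s'<t$, weighted by the product of the first two measurements. Their expected density is
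$$m(m-1)(m-2)\,E\big[U(s)U(s')\mathbf 1\{D\ge t\}\big].$$
This function is continuous in $(s,s')$ and left-continuous in $t$, so it is determined for all $s,s'\le t$ with $t>0$. Replacing one or both measurements by $1$ or by an image score gives the other at-risk moments and $P(D\ge t)$. Finally, $R_0$ involves only $Z$. Thus all $R_l$ are again determined. ∎

**Proof of Prop. 2.** Take $Z=0$ and standard normal errors. Let $\xi,\xi'$ be independent standard normal variables, and let $g$ be a smooth function of unit norm supported in $(1/2,1)$.

1. Take $D=1$. The processes $U(t)=\xi$ and $U(t)=\xi\cos t+\xi'\sin t$ have the same one-dimensional marginals but different covariances.

2. Let $\eta_0,\dots,\eta_m$ be independent symmetric signs. Let $g_0,\dots,g_m$ be nonzero smooth functions with disjoint supports in $(0,1/2)$. Put $U=\sum_i\eta_ig_i+\eta g$ and let $D\in\{1/2,1\}$.

   In the first model, $\eta=\prod_i\eta_i$, and the completion probability is $3/4$ if $\eta=1$ and $1/4$ otherwise. In the second, $\eta$ is an independent sign with $P(\eta=1)=3/4$, and completion is independent with probability $1/2$.

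   In both models, any $m$ of the $\eta_i$ are independent of $(\eta,D)$, and the law of $(D,\eta\mathbf 1\{D=1\})$ is the same. The data therefore have the same distribution. However, $\operatorname{Var}\langle U,g\rangle$ equals $1$ in the first model and $3/4$ in the second.

3. Let $U=\xi(\alpha g_0+\vartheta g)$ and $D\in\{1/2,1\}$. In the first model, $\vartheta=1$ and completion is independent with probability $1/2$. In the second, $\vartheta=2$ and $P(D=1\mid\xi)=\exp(-3\xi^2/2)$. In both models $P(D=1)=1/2$, and $\vartheta\xi$ is standard normal given $D=1$. For $\alpha=0$ the data have the same distribution, while the values of $\nu_1$ differ by $3$.

For $\alpha\ne0$, the two models in part 3 satisfy (A1)–(A3), since $\xi$ is then $\mathcal F_{1/2}$-measurable. Their leading eigenvalues still differ by $3$. For fixed $N$, the total variation distance between their data distributions tends to zero as $\alpha\to0$. This proves the last claim. ∎

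**Lemma 1.** *If $F$ is a Gaussian variable with arbitrary mean and $B$ is any event, then $E(F^2\mathbf 1_B)\ge P(B)^3EF^2/32$.*

*Proof.* We may assume that $EF^2=1$ and that $F$ is not constant. Either its standard deviation is at least $1/2$, or $|EF|\ge\sqrt3/2$. In both cases its density is at most $1$ on $[-1/2,1/2]$. Hence $P(|F|\le P(B)/4)\le P(B)/2$, so $|F|>P(B)/4$ on a subset of $B$ of probability at least $P(B)/2$. ∎

The ridge term can be represented by artificial noise. Let $\tilde x$ be obtained from $x$ by adding independent $N(0,\lambda)$ variables, independent of $(X,D)$, to all entries but the first. Then
$$R_l^\lambda=E\big(\tilde x_{[l]}\tilde x_{[l]}^\top\mid D\ge t_l\big).$$
Let $\Sigma=E\tilde x\tilde x^\top=HH^\top$ be the Cholesky decomposition, and put $y=H^{-1}\tilde x$. The first entry of $y$ is $1$ and the others are independent standard normal variables.

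For $l\ge1$, let $u_l$ be the last entry of $y_{[l]}$. Let $\Pi_l$ be the orthogonal projection in $L^2(P)$ onto the span of $u_l^2-1$ and the entries of $u_ly_{[l-1]}$. These spaces are mutually orthogonal, and $\Pi_l$ annihilates every square-integrable function of $y_{[l-1]}$.

**Lemma 2.** *Under (A1) and (A2), as $n\to\infty$ and $\lambda\to0$,*
$$\sum_{l=1}^n\big\|\Pi_l\mathbf 1\{D\ge t_l\}\big\|_2^2\to0.$$

*Proof.* The argument uses a dyadic decomposition in the manner of Christ and Kiselev (2001).

*Step 1: Small events.* A polynomial $Q$ of degree at most two in jointly Gaussian variables satisfies $\|Q\|_4\le3\|Q\|_2$ (Janson, 1997, Thm. 5.10). For any event $B$, Hölder's inequality gives $|E(Q\mathbf 1_B)|\le3\|Q\|_2P(B)^{3/4}$. Taking $Q=\sum_l\Pi_l\mathbf 1_B$ yields
$$\sum_l\|\Pi_l\mathbf 1_B\|_2^2\le9P(B)^{3/2}.\tag{3}$$

*Step 2: A fixed time.* We show that, for fixed $\tau\in[0,1)$,
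$$\sum_{l:\,t_l>\tau}\big\|\Pi_l\mathbf 1\{D>\tau\}\big\|_2^2\to0.\tag{4}$$
For $\tau=0$ the indicator is constant and the sum vanishes.

For $\tau>0$, put $p_\tau=P(D>\tau\mid X)$. Since $y$ is a function of $X$ and independent noise, $\Pi_l\mathbf 1\{D>\tau\}=\Pi_lp_\tau$. By (A2) and continuity of $U$, the variable $p_\tau$ is a function of the countably many variables $\langle Z,e_j\rangle$ and $\int_0^sU$, with $s<\tau$ rational. It can therefore be approximated in $L^2$ by Lipschitz functions of finitely many of them.

Let $l_*$ be the largest $l$ with $t_l\le\tau$. For large $n$, each of these finitely many variables is within $O(n^{-1}+\sqrt\lambda)$ in $L^2$ of a linear function of $\tilde x_{[l_*]}$. Hence $p_\tau-E(p_\tau\mid y_{[l_*]})\to0$ in $L^2$. The conditional expectation is annihilated by $\Pi_l$ for $l>l_*$, so Bessel's inequality gives (4).

*Step 3: Chaining.* Let $\mathcal D_i$ consist of $0$ and the lower quantiles of $D$ at the levels $k2^{-i}$, $1\le k<2^i$. These sets increase with $i$. For $t\in(0,1]$, let $\tau_i(t)$ be the largest point of $\mathcal D_i$ strictly below $t$. Then $P(\tau_i(t)<D<t)\le2^{-i}$, whether or not $D$ has atoms. For any $i_0$ it follows that, in $L^2$,
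$$\mathbf 1\{D\ge t\}=\mathbf 1\{D>\tau_{i_0}(t)\}-\sum_{i\ge i_0}\mathbf 1\{\tau_i(t)<D\le\tau_{i+1}(t)\}.$$

A nonempty interval $(\tau_i(t),\tau_{i+1}(t)]$ is determined by its right endpoint, which lies in $\mathcal D_{i+1}\setminus\mathcal D_i$. Thus at most $2^i$ such intervals occur at level $i$, and each has probability at most $2^{-i}$. By (3),
$$\sum_l\big\|\Pi_l\mathbf 1\{\tau_i(t_l)<D\le\tau_{i+1}(t_l)\}\big\|_2^2\le9\cdot2^i\cdot2^{-3i/2}.$$
Apply (4) to the finitely many points of $\mathcal D_{i_0}$ below $1$. Minkowski's inequality then gives
$$\limsup\Big(\sum_l\|\Pi_l\mathbf 1\{D\ge t_l\}\|_2^2\Big)^{1/2}\le3\sum_{i\ge i_0}2^{-i/4}.$$
The claim follows by letting $i_0\to\infty$. ∎

**Proof of Prop. 3.** Let $\lambda\le1$. For $w=(w_0,w')$ we have $w^\top\Sigma w\ge(w^\top Ex)^2+\lambda|w'|^2$. Since $E|x|^2\le1+E\|X\|^2$, the eigenvalues of $\Sigma$ lie in $[c\lambda,C]$, uniformly in $n$.

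Recursion (1) is equivariant under invertible lower triangular changes of coordinates, because regression coefficients and residual variances are. It can therefore be analysed in the coordinates $y$. There the exact inputs are
$$\rho_l=E\big(y_{[l]}y_{[l]}^\top\mid D\ge t_l\big),$$
and the perturbed inputs $\rho_l'$ satisfy
$$\sum_l\|\rho_l'-\rho_l\|_{HS}^2\le C\lambda^{-2}\sum_l\|R_l'-R_l\|_{HS}^2\to0.$$
We have $\rho_0=I$. Lemma 1 with $B=\{D=1\}$ gives $\rho_l\succeq(\pi^3/32)I$, so eventually $\rho_l'\succeq(\pi^3/64)I$ for all $l$.

For $l\ge1$, let $d_l$ and $d_l'$ be the last columns of $\rho_l-I$ and $\rho_l'-I$. The entries of $P(D\ge t_l)d_l$ are the inner products of $\mathbf 1\{D\ge t_l\}$ with $u_l^2-1$ and with the entries of $u_ly_{[l-1]}$. These variables are orthogonal and have squared norm at most $2$. Hence
$$\pi^2|d_l|^2\le2\|\Pi_l\mathbf 1\{D\ge t_l\}\|_2^2,$$
and Lemma 2 gives $\sum_l|d_l'|^2\to0$.

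For large $n$, the regressions computed from $\rho_l'$ therefore satisfy $|b_l|+|s_l-1|\le C|d_l'|$. Let $B$ be the strictly lower triangular matrix whose row for $u_l$ is $b_l^\top$, padded with zeros, and whose other rows vanish. The output of (1) in the coordinates $y$ is
$$(I-B)^{-1}\operatorname{diag}(\rho_0',s_1,\dots,s_n)(I-B)^{-\top}.$$
Since $\|B\|_{HS}\to0$ and the middle factor minus $I$ tends to zero in Hilbert–Schmidt norm, so does the output minus $I$.

Transforming back gives $\|S_n-\Sigma\|_{HS}\to0$. Thus $\mu_n$ and $\Gamma_n$ differ by $o(1)$ from the mean and covariance of the projection of $X$ onto the basis functions in use. These projections converge to $X$ in mean square, which completes the proof. ∎

**Proof of Prop. 4.** The functions $\phi_l$ have unit norm and $\sup_tEU(t)^4<\infty$. Every entry of the matrix contributed by one subject therefore has a second moment bounded uniformly in $n$ and $m$. All empirical at-risk fractions are at least the fraction of completers, which tends to $\pi$. Consequently
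$$\sum_{l=0}^n\|\hat R_l-R_l\|_{HS}^2=O_p(n^3/N).$$
Prop. 3, applied along almost surely convergent subsequences, gives the first claim.

Taking the positive part of $\hat\Gamma$ does not increase its Hilbert–Schmidt error. The remaining claims follow from
$$|\hat\nu_k-\nu_k|\le\|\hat\Gamma-\Gamma\|_{HS},\qquad \min_\pm\|\hat\psi_k\pm\psi_k\|\le\frac{2\sqrt2}{\omega}\|\hat\Gamma-\Gamma\|_{HS},\tag{5}$$
where $\omega$ is the distance from $\nu_k$ to the rest of the spectrum (Bosq, 2000, Lemmas 4.2 and 4.3). ∎

From here on, constants are uniform over $\mathcal P_\beta$, $N$ and $m$. Let $K$ be the Volterra operator with kernel $a_3$. Then $\|K^j\|\le L_0^j/j!$, so $I-K$ and its inverse are uniformly bounded. Write $A_\theta^0$ for the first three terms of $A_\theta$. For $f\in L^2[0,1]$, (B1) gives
$$\int f\,dV=\int\tilde f\,\big(A_\theta^0\,dt+\sigma\,dW\big),\qquad\tilde f=(I-K^*)^{-1}f.\tag{6}$$
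In particular, $\|\int f\,dV\|_2\le C\|f\|$. By Gaussianity and Kolmogorov's criterion, for every $\alpha<1/2$ the $\alpha$-Hölder norm of $V$ has uniformly bounded moments of every order. The same is true of $\sup|U|$.

**Lemma 3.** *Let each of $F$ and $G$ be one of $1$, $Z$, $\zeta_i$ or $V(s\wedge D)$, with possibly different values of $s$. For every $\epsilon>0$, the stopped moment $E[F\otimes G\,\mathbf 1\{D>u\}]$ has an estimator with root mean squared error at most $CN^\epsilon r_{N,m}$. The bound is in Hilbert–Schmidt norm and is uniform in the time arguments.*

*Proof.* Suppose that $F=\partial^iU(\tau)$, where $i<\beta$ and $\tau$ is $0$ or $s\wedge D$. Choose a polynomial $k_i$ with $\int_0^1k_i(v)v^j\,dv=i!\,\mathbf 1\{j=i\}$ for $0\le j<\beta$. For $h\le t_*/2$, put
$$F_h=(\pm h)^{-i}\int_0^1k_i(v)\,U(\tau\pm hv)\,dv,$$
with the plus sign if $\tau\le t_*/2$ and the minus sign otherwise. Then $F_h=\langle U,f_h\rangle$, where $f_h$ is known given $D$, is supported in $[0,D]$, and satisfies $\|f_h\|\le Ch^{1/2-\beta}$. Taylor's formula gives $\|F_h-F\|_q\le Ch^\alpha$ for every fixed $q$ and $\alpha<1/2$.

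Put $h_j=2^{-j-1}t_*$, $F^0=F_{h_0}$ and $F^j=F_{h_j}-F_{h_{j-1}}$ for $j\ge1$. If $F$ is $1$ or $Z$, put $F^0=F$ and $F^j=0$ for $j\ge1$. Decompose $G$ in the same way. Following Smolyak (1963), retain only the products $F^j\otimes G^k$ with $j+k\le J$. The omitted terms cause a bias of at most
$$C\sum_{j+k>J}2^{-\alpha(j+k)}\le C(J+1)2^{-\alpha J}.$$

Estimate each retained product by (2), multiply by $\mathbf 1\{D>u\}$, and average over the subjects. To bound the variance, put $M=\sup U^2+E\varepsilon_1^2$. Centering the two factors shows that, given $(X,D)$, the second statistic in (2) has second moment at most
$$C\Big(\langle U,f\rangle^2+\frac{M\|f\|^2}{m}\Big)\Big(\langle U,g\rangle^2+\frac{M\|g\|^2}{m}\Big).$$
The first statistic satisfies the same bound with one factor. Hence the contribution of one subject to one retained product has $L^2$ norm at most $C(1+2^{J(\beta-1/2)}m^{-1/2})$.

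The root mean squared error is therefore at most
$$C(J+1)^2\Big(2^{-\alpha J}+N^{-1/2}+2^{J(\beta-1/2)}(Nm)^{-1/2}\Big).$$
Take the largest $J$ with $2^J\le\min\{N,(Nm)^{1/(2\beta)}\}$. Then the last term in brackets is at most $2^{-J/2}\le\sqrt2\,r_{N,m}$, and the first is at most $N^{1/2-\alpha}2^{-J/2}$. Choosing $\alpha$ close to $1/2$ proves the lemma. ∎

Let $\Theta$ be the set of coefficients $\theta$ allowed by (B2). It is compact in the $C^1$ norm, with $a_2$ regarded as a Hilbert space valued function. We use the Gagliardo–Nirenberg inequality in the following form. On an interval or a triangle, for every $\gamma\in(0,1)$ there are $r$ and $C$ such that
$$\|f\|_{C^1}\le C\|f\|_{L^2}^{\gamma}\|f\|_{C^r}^{1-\gamma}.\tag{7}$$

**Lemma 4.** *Let $\theta'\in\Theta$, $\delta=\theta'-\theta$ and $\varrho^2=\int_0^1EA_\delta(t)^2\,dt$. For every $\gamma\in(0,1)$, $\|\delta\|_{C^1}\le C\varrho^\gamma$.*

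*Proof.* Write $\delta=(\delta_0,\dots,\delta_3)$ and note that $\varrho\le C$. By (6) and $\sigma^2\ge1/L_0$,
$$\operatorname{Var}\big(A_\delta(t)\mid\zeta,Z\big)\ge c\int_0^t\delta_3(t,s)^2\,ds.$$
Thus $\|\delta_3\|_{L^2}\le C\varrho$, and hence $\int_0^1EA_\delta^0(t)^2\,dt\le C\varrho^2$. Condition (B3) now gives
$$\|\delta_1\|_{L^2}^2+\sum_jj^{-L_0}\|\delta_{2j}\|_{L^2}^2\le C\varrho^2.$$
By (B2), $\sum_jj^r\|\delta_{2j}\|_{L^2}^2$ is bounded for every $r$. Hölder's inequality therefore gives $\|\delta_2\|_{L^2}\le C\varrho^\gamma$. Taking the mean of $A_\delta^0(t)$ gives the same bound for $\delta_0$.

Apply (7) to $\delta_0$, $\delta_1$, $\delta_3$ and to $\langle\delta_2(\cdot),f\rangle$ for unit vectors $f$. This yields $\|\delta\|_{C^1}\le C\varrho^{\gamma^2}$, and $\gamma<1$ was arbitrary. ∎

**Proof of Prop. 5.** Fix a small $\epsilon>0$. It suffices to prove the bound with $N^{C\epsilon}$ in place of $N^\epsilon$, for an absolute constant in the exponent.

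*Step 1: Estimating equations.* Let $\mathcal G_t$ be generated by $\zeta$, $Z$ and the variables $W(s)$ and $\mathbf 1\{D\le s\}$ for $s\le t$. By (B1), $W$ is a function of $X$. By (A2), $P(D\le s\mid X)$ depends only on $(\zeta,Z)$ and on $W$ up to time $s$. Hence the increments of $W$ after $t$ are independent of $\mathcal G_t$. So $W$ is a Brownian motion and $D$ is a stopping time for this filtration.

Put $n=\lceil N^\epsilon\rceil$, $t_l=l/n$ and
$$F_l=\big(1,\zeta,Z,V(t_0\wedge D),\dots,V(t_l\wedge D)\big).$$
For $0\le l<n$, define
$$\Psi_l(\theta')=E\Big[F_l\Big\{V(t_{l+1}\wedge D)-V(t_l\wedge D)-\int_{t_l}^{t_{l+1}}A_{\theta'}(u)\mathbf 1\{D>u\}\,du\Big\}\Big].$$
Optional stopping gives $\Psi_l(\theta)=0$ at the true $\theta$.

Integration by parts gives
$$\int_0^ua_3(u,s)\,dV(s)=a_3(u,u)V(u)-a_3(u,0)V(0)-\int_0^u\partial_sa_3(u,s)V(s)\,ds.$$
On $\{D>u\}$, each $V(s)$ here equals $V(s\wedge D)$. Thus $\Psi_l(\theta')$ consists of sums and integrals of the stopped moments of Lemma 3, with coefficients bounded uniformly over $\Theta$. Substituting their estimators gives $\hat\Psi_l$. The error
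$$\eta:=\sup_{\theta'\in\Theta}\sum_l\|\hat\Psi_l(\theta')-\Psi_l(\theta')\|$$
satisfies $E\eta\le Cn^2N^\epsilon r_{N,m}$. Let $\hat\theta$ be a measurable minimizer of $\sum_l\|\hat\Psi_l\|$ over $\Theta$. Then $\sum_l\|\Psi_l(\hat\theta)\|\le2\eta$.

*Step 2: The drift.* Put $\delta=\hat\theta-\theta$ and define $\varrho$ as in Lemma 4. Then
$$\Psi_l(\hat\theta)=-E\Big[F_l\int_{t_l}^{t_{l+1}}A_\delta(u)\mathbf 1\{D>u\}\,du\Big].$$
Consider the discretized drift
$$\bar A_l=A_\delta^0(t_l)+\sum_{i<l}\delta_3(t_l,t_i)\{V(t_{i+1})-V(t_i)\}.$$
By (6), $\|A_\delta(u)-\bar A_l\|_2\le C\|\delta\|_{C^1}n^{-1/2}$ for $u\in[t_l,t_{l+1}]$. On $\{D>t_l\}$, summation by parts shows that $\bar A_l=\langle w_l,F_l\rangle$ with $\|w_l\|\le C\|\delta\|_{C^1}$.

Write $A_\delta^2=A_\delta\bar A_l+A_\delta(A_\delta-\bar A_l)$ on each interval. Lemma 1 and the Cauchy–Schwarz inequality give
$$c\varrho^2\le E\int_0^DA_\delta(u)^2\,du\le C\|\delta\|_{C^1}\big(\eta+\varrho n^{-1/2}\big).$$
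In this step, expectations refer to a new subject, with $\hat\theta$ held fixed.

Apply Lemma 4 with $\gamma=1-\epsilon$. Then either $\varrho^{1+\epsilon}\le C\eta$ or $\varrho^\epsilon\le Cn^{-1/2}$, so
$$\varrho\le C\big(\eta^{1/(1+\epsilon)}+N^{-1/2}\big).$$
Lemma 4, Jensen's inequality and $r_{N,m}\ge N^{-1/2}$ now show that $\|\hat\theta-\theta\|_{C^1}$ has expectation at most $CN^{C\epsilon}r_{N,m}$.

*Step 3: The diffusion coefficient.* By Itô's formula and optional stopping,
$$\Xi(t):=E\Big[V(t\wedge D)^2-V(0)^2-\int_0^t\{2V(u)A_\theta(u)+\sigma^2(u)\}\mathbf 1\{D>u\}\,du\Big]=0.$$
Form $\hat\Xi$ by substituting $\hat\theta$ and the estimators of Lemma 3. Let $\hat\sigma^2$ minimize $|\hat\Xi(1)|+\int_0^1|\hat\Xi|$ over the functions allowed by (B2).

Put $v=\hat\sigma^2-\sigma^2$ and $Q(t)=\int_0^tv(u)P(D>u)\,du$. Comparing the criterion at $\hat\sigma^2$ and at $\sigma^2$, as in Step 1, shows that $|Q(1)|+\int_0^1|Q|$ has expectation at most $CN^{C\epsilon}r_{N,m}$. Integration by parts gives
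$$\pi_0\|v\|_{L^2}^2\le\int_0^1v\,dQ\le\|v\|_{C^1}\Big(|Q(1)|+\int_0^1|Q|\Big).$$
Inequality (7) with $\gamma=1-\epsilon$ and Jensen's inequality yield $E\|v\|_{C^1}\le CN^{C\epsilon}r_{N,m}$.

*Step 4: The covariance.* Lemma 3 with $u=0$ estimates the first two moments of $(\zeta,Z)$. Project these estimates onto the balls given by (B3). This gives a bounded estimator of the covariance $\Sigma_0$ of $(\zeta,Z)$ with the same rate.

Let $\mathcal I$ be the operator of $\beta$-fold integration from $0$. It is Hilbert–Schmidt, and so is $\mathcal J=\mathcal I(I-K)^{-1}$. By (6),
$$\Gamma=\mathcal B\Sigma_0\mathcal B^*+\begin{pmatrix}\mathcal J\sigma^2\mathcal J^*&0\\0&0\end{pmatrix},$$
where $\sigma^2$ acts by multiplication and
$$\mathcal B(u,z)=\Big(\sum_{i<\beta}u_i\frac{t^i}{i!}+\mathcal J\{a_1^\top u+\langle a_2,z\rangle\},\ z\Big).$$
By the resolvent identity, $\Gamma$ is Lipschitz in Hilbert–Schmidt norm, on bounded sets, as a function of $(\theta,\sigma^2)$ in the supremum norm and $\Sigma_0$ in Hilbert–Schmidt norm. Let $\tilde\Gamma$ be the positive part of the symmetrized plug-in estimator. Steps 2 and 3 give the bound for $\tilde\Gamma$, and (5) gives the bounds for eigenvalues and eigenfunctions. ∎

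**Proof of Prop. 6.** We use Le Cam's two-point bound (Tsybakov, 2009, Ch. 2). If two models have squared Hellinger distance at most $1/N$ for one subject, and a real parameter differs between them by $\Delta$, then every estimator has expected error at least $c\Delta$ under one of them.

*Step 1: A one-parameter family.* Let the errors, the entries of $\zeta$ and $\xi,\xi_2,\xi_3,\dots$ be independent standard normal variables. Fix a nonzero smooth function $0\le g\le1$ supported in $[1/2,3/4]$. For $|\vartheta|\le1$, put
$$Z=\varsigma\xi e_1+\sum_{j\ge2}j^{-1}\xi_je_j,\qquad dV(t)=\vartheta\xi g(t)\,dt+dW(t).$$
Here $\varsigma^2$ is one plus the value of $E\|U\|^2$ at $\vartheta=0$. Conditions (B1)–(B3) hold for a sequence $L_r^*$ that depends only on $\beta$.

At $\vartheta=0$, the leading eigenpair is $(\varsigma^2,(0,e_1))$, with gap at least $3/4$. Near $0$, the functions $\nu_1(\vartheta)$ and $\|\psi_1^{(2)}(\vartheta)\|^2$ are therefore real analytic (Kato, 1980, Ch. VII).

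Neither function is constant. For $\vartheta\ne0$, the vector $(0,e_1)$ has Rayleigh quotient $\varsigma^2$ but is not an eigenfunction, so $\nu_1>\varsigma^2$. This forces $\psi_1^{(1)}\ne0$.

Choose a small $\vartheta_0$ at which both derivatives are nonzero. For small $\Delta>0$, passing from $\vartheta_0$ to $\vartheta_0+\Delta$ changes each of $\nu_1$, $\|\psi_1^{(1)}\|$ and $\|\psi_1^{(2)}\|$ by at least $c\Delta$, and the gap stays above $1/2$. A lower bound for estimating the norm of an element is also one for estimating the element up to sign.

If $m>N^{2\beta-1}$, take $D=1$ and $\Delta=N^{-1/2}\ge r_{N,m}/2$. The Kullback–Leibler divergence between the two laws of $X$ is $\Delta^2\|g\|^2/2\le1/N$. It bounds the squared Hellinger distance, so the claim follows. Assume from now on that $m\le N^{2\beta-1}$.

*Step 2: Two dropout mechanisms.* Put
$$n=\lceil(Nm)^{1/(2\beta)}\rceil\le N,\qquad h=\frac1{4n},\qquad\Delta=\frac{\sqrt h}{40\log N}.$$
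Then $\Delta\ge c\,r_{N,m}/\log N$. Let $t_l=1/2+lh$ and $I_l=(t_{l-1},t_l]$ for $l=1,\dots,n$.

Model 0 has parameter $\vartheta_0$ and model 1 has parameter $\vartheta_0+\Delta$. With $W$ denoting the driving noise of model 0, the likelihood ratio contributed by $I_l$ is
$$\Lambda_l=\exp\Big(\Delta\xi\int_{I_l}g\,dW-\tfrac12\Delta^2\xi^2\int_{I_l}g^2\Big).$$
It is $\mathcal F_{t_l}$-measurable.

Subjects can leave only at $t_1,\dots,t_n$. A subject at risk at $t_l$ stays with probability
$$1-h\quad\text{in model 0},\qquad\min\{1,(1-h)/\Lambda_l\}\quad\text{in model 1}.$$
Both rules are non-anticipating. The second is a sequential form of rejection sampling; Ma et al. (2024) use selection in a single step to obtain lower bounds for missing data.

Let $f_1$ be the density of $(Z,D,U|_{[0,D]})$ under model 1 with respect to its law under model 0. Let $B$ be the event that $\Lambda_l\ge1-h$ for all $t_l\le D$. On $B$, the factor $\Lambda_l$ cancels for each interval that the subject survives. Hence $f_1=f$ on $B$, where
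$$f=1+\sum_{l=1}^n\mathbf 1\{D=t_l\}\frac{\Lambda_l-1}{h}.$$
Under model 0, $D$ is independent of $X$. Therefore $E_0f=1$ and
$$E_0(f-1)^2\le h^{-2}\big(E_0e^{\Delta^2\xi^2h}-1\big)\le2\Delta^2/h\le1.$$

Put $a^2=20\log N$. If $|\xi|\le a$ and $|\int_{I_l}g\,dW|\le a\sqrt h$, then $|\log\Lambda_l|\le h$, so $\Lambda_l\ge1-h$. Gaussian tail bounds give $P_0(B^c)\le4N^{-9}$. Since $f_1$ and $f$ agree on $B$ and both integrate to one,
$$E_0|f_1-f|\le2E_0\big(|f|\mathbf 1_{B^c}\big)\le CN^{-4}.\tag{8}$$
In both models the completion probability is at least $(1-h)^n-P_0(B^c)$, which exceeds $1/2$ for large $N$. Also $D>1/2$. Thus both models belong to $\mathcal P_\beta$.

*Step 3: The observed data.* Let $q$ and $\bar f$ be the conditional expectations of $f_1$ and $f$ under model 0, given the data of one subject. Then $q$ is the likelihood ratio of the data.

Condition on $D=t_l$, on $Z$ and on the visit times. The conditional expectation of $\Lambda_l$ given the measurements is the likelihood ratio of two Gaussian vectors. Their common covariance dominates the identity, because of the measurement errors. At an attended visit $T_v$, their means differ by $\Delta\xi\,\mathcal I(g\mathbf 1_{I_l})(T_v)$. As $T_v\le t_l$, this is at most $\Delta|\xi|h^\beta\mathbf 1\{T_v\in I_l\}$ in absolute value.

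If $m_l$ visits fall in $I_l$, the conditional variance of this likelihood ratio is thus at most $\exp(\Delta^2\xi^2h^{2\beta}m_l)-1$. We have $mh^{2\beta}\le1/N$, $Em_l=mh$ and $Ee^{s\xi^2}-1\le2s$ for $0\le s\le1/4$. Averaging gives
$$E_0(\bar f-1)^2\le h^{-2}\cdot2\Delta^2h^{2\beta}\cdot mh\le\frac1{N\log^2N}.\tag{9}$$

Finally, $(\sqrt q-1)^2\le2|q-\bar f|+2(\bar f-1)^2$. By (8) and (9), the squared Hellinger distance between the two models is at most $1/N$ for large $N$, uniformly in $m$. The two-point bound completes the proof. ∎
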